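# Monotone concave technologies: A doubly exponential lower bound for successive approximations to the Bellman equation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the speed of successive approximations to the multiplicative Bellman equation of Le Van, Morhaim and Vailakis. The models are deterministic, with $n$ goods, bounded stocks, logarithmic utility, and a Lipschitz technology with free disposal and nonincreasing returns to scale. Fix the discount factor $\beta$ and a Lipschitz constant $L\ge1/\beta$. Starting from the constant function $1$, the worst-case number of iterations needed for a small uniform error $\varepsilon$ is $\beta^{-\Theta(2^n)}\log(1/\varepsilon)$ as $n\to\infty$. The lower bound comes from an explicit non-convex economy at a strictly positive stock, and it matches the upper bound up to two goods. We also show that a triply exponential number of digits of the technology may be needed to determine the value function to a fixed accuracy. For convex technologies, $2^n+O(n+\log(1/\varepsilon))$ iterations suffice.

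Keywords: Dynamic Programming; Unbounded Returns; Value Iteration; Lower Bounds

JEL Classification: C61, C63, O41

## 1 Introduction

A recursive model is usually solved by iterating its Bellman operator. When returns are bounded, the error after $m$ steps is at most of order $\beta^m$, whatever the number of state variables (Stokey, Lucas and Prescott 1989). A large state space makes each step expensive (Chow and Tsitsiklis 1989), but it does not increase the number of steps. Logarithmic utility falls outside this theory, since zero consumption has utility $-\infty$.

One line of research on unbounded returns restores a contraction property. It includes the weighted norms of Boyd (1990), the local contractions of Rincón-Zapatero and Rodríguez-Palmero (2003), Martins-da-Rocha and Vailakis (2010), Matkowski and Nowak (2011) and Rincón-Zapatero (2024), and the transformation of Ma, Stachurski and Toda (2022). The error bounds depend on a weight or a bounding function that has to be found for the model at hand.

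A second line relies on order and transversality; see Le Van and Morhaim (2002), Kamihigashi (2014), Bloise, Le Van and Vailakis (2024) and Peng, Stachurski and Yang (2026). Le Van, Morhaim and Vailakis (2008), henceforth LMV, exponentiate the Bellman equation. The value $-\infty$ becomes $0$, and the operator becomes monotone and concave in the sense of Krasnosel'skii (1964). LMV obtain convergence of the iterates between two barrier functions, and they stress that the method is constructive. They give no rate when period returns are unbounded from below.

Their transformation makes the uniform error meaningful even where the value is $-\infty$. One can therefore ask how many iterations are needed, in terms of the primitives alone. We answer this for logarithmic utility and Lipschitz technologies on $[0,1]^n$ that are themselves monotone and concave in Krasnosel'skii's sense. These two properties amount to free disposal and nonincreasing returns to scale. Iteration starts from the constant function $1$, and constants may depend on $\beta$ and on the Lipschitz constant $L\ge1/\beta$.

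First, $O(N\beta^{-N}\log(1/\varepsilon))$ iterations always suffice, where $N=2^n$. Second, for large $n$ and small $\varepsilon$, an explicit economy needs $\Omega(M\beta^{-M}\log(1/\varepsilon))$ iterations, where $M=2^{n-2}$. With ten goods and $\beta=1/2$, its exponentiated value at the stock $(1,\dots,1,1/4)$ is $1/4$, while each of the first $10^{78}$ iterates is at least $1/2$. Third, a change of size $\delta$ in the technology can move the exponentiated value by an amount of order $(\log(1/\delta))^{-\vartheta}$, with $\vartheta=\beta^{\Theta(2^n)}$, and a bound of the same form holds from above. This limits every method that knows the technology only approximately.

Earlier lower bounds on the number of iterations, such as that of Goyal and Grand-Clément (2023), concern bounded returns and are large only when $\beta$ is near one. We know of no earlier bound that grows doubly exponentially with the dimension at a fixed discount factor.

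The mechanism can be described in terms of debt. The economy may operate above the level that its natural resource can sustain, but the resource then deteriorates. Minus its logarithm behaves like a debt with gross interest rate $1/\beta$. Every plan with finite utility repays this debt, because consumption must eventually fall to past levels of the resource. The other goods, however, form a binary counter that delays each fall by about $M$ periods. Only a fraction of order $\beta^M$ of the debt has to be repaid in each round of the counter. A planner with a finite horizon leaves almost all of it unpaid, unless the horizon contains about $\beta^{-M}$ rounds.

Section 2 states an abstract convergence theorem. Section 3 applies it to growth models and contains the main results: upper bounds in subsection 3.1, lower bounds in subsection 3.2, and the dependence on the technology in subsection 3.3. The lemmas and the bound for convex technologies are proved in the Appendix. No proof relies on the results of LMV.

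## 2 A Convergence Theorem

Let $Y$ be a set, let $P^+(Y)$ be the cone of functions from $Y$ to $\mathbb R_+$, and let $\beta\in(0,1)$. We consider increasing operators $T$ on $P^+(Y)$ with the following properties:

$$\textit{(Q.1)}\quad T(\lambda f)=\lambda^\beta Tf\quad\text{for all }\lambda>0,$$

$$\textit{(Q.2)}\quad T(f^pg^{1-p})\le (Tf)^p(Tg)^{1-p}\quad\text{for all }p\in(0,1).$$

Property (Q.1) implies the concavity property used by LMV. Their Theorem 2.1 concerns functions that lie between two multiples of the fixed point. Property (Q.2) allows powers as well.

**Theorem 2.1.** *Let $T$ be increasing and satisfy (Q.1), (Q.2) and $T1\le1$. Let $\widehat f\le1$ be a fixed point of $T$. Assume that*
$$T^N1\le e^b\widehat f^{\,s}$$
*for an integer $N\ge1$, some $b\ge0$ and some $s\in(0,1-\beta^N)$. Take $B\ge b/(1-s-\beta^N)$ and put $p_m=(1-s)^{\lfloor m/N\rfloor}$. Then:*

*(i) For every $m\ge0$ we have $0\le T^m1-\widehat f\le2(1+B)p_m$.*

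*(ii) Let $A(Y)$ be the set of functions $f$ such that $a\widehat f^{\,k}\le f\le1/a$ for some $a\in(0,1)$ and $k>1$. For such a function,*
$$|T^mf-\widehat f|\le 2k(1+B)p_m+a^{-\beta^m}-1.$$
*In particular, $\widehat f$ is the only fixed point of $T$ in $A(Y)$.*

*Proof.* Since $T$ is increasing, $T^m$ satisfies (Q.2). It also satisfies (Q.1) with exponent $\beta^m$. The functions $T^m1$ decrease with $m$ and stay above $\widehat f$.

(i) Put $q=1-s$, so that $\beta^NB+b\le Bq$. We claim that
$$T^{jN}1\le e^{Bq^j}\widehat f^{\,1-q^j}\qquad\text{for all }j\ge1.$$
For $j=1$ this follows from the hypothesis. If it holds for $j$, then
$$T^{(j+1)N}1\le e^{\beta^NBq^j}\,\widehat f^{\,1-q^j}(T^N1)^{q^j}\le e^{(\beta^NB+b)q^j}\,\widehat f^{\,1-q^{j+1}},$$
which gives the claim for $j+1$.

Fix a point of $Y$, and write $u=T^m1$ and $p=p_m$. There is nothing to prove if $p\ge1/2$ or $u=0$. Otherwise the claim gives $\widehat f>0$ and
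$$(1-p)\ln(u/\widehat f)\le p\,(B+\ln(1/u)).$$
Hence $u-\widehat f\le u\ln(u/\widehat f)\le2p(B+1)$.

(ii) By (Q.2), $\widehat f\le(T^m\widehat f^{\,k})^{1/k}u^{1-1/k}$. Where $u>0$, Bernoulli's inequality gives
$$T^m\widehat f^{\,k}\ge u(\widehat f/u)^k\ge u-k(u-\widehat f)\ge\widehat f-k(u-\widehat f).$$
The inequality between the outer terms is trivial where $u=0$. Now combine (i) with
$$a^{\beta^m}T^m\widehat f^{\,k}\le T^mf\le a^{-\beta^m}u,\qquad T^m\widehat f^{\,k}\le u\le1.\qquad■$$

**Remark 2.1.** The use of convexity to obtain a geometric rate is due to earlier authors; see Du (1990) and Lincoln and Rantzer (2006). Theorem 2.1 adapts their argument to the multiplicative form. The new questions are whether the exponent $s$ can be bounded from the primitives, and how small it may have to be.

## 3 Applications to Growth with Logarithmic Returns

Let $X=[0,1]^n$. We write $\|\cdot\|$ for the supremum norm, $d_H$ for the associated Hausdorff distance, $e_i$ for the unit vectors, and $1_S$ for the indicator vector of $S\subseteq\{1,\dots,n\}$.

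An economy consists of a correspondence $\Gamma$ from $X$ to $X$ and a return function $F$ on its graph. We read $e^{F(x,y)}$ as the largest consumption compatible with passing from the stock $x$ to the stock $y$. The technology is
$$\Omega(x)=\{(c,y):y\in\Gamma(x),\ 0\le c\le e^{F(x,y)}\}.$$

**Assumption (H1).** $\Gamma$ is continuous with nonempty compact values, and $e^F$ is continuous with values in $[0,1]$.

**Assumption (H2).** If $x\le x'$, then $\Omega(x)\subseteq\Omega(x')$. If $(c,y)\in\Omega(x)$ and $0\le(c',y')\le(c,y)$, then $(c',y')\in\Omega(x)$.

**Assumption (H3).** $\lambda\Omega(x)\subseteq\Omega(\lambda x)$ for all $x\in X$ and $\lambda\in[0,1]$.

**Assumption (H4).** $d_H(\Omega(x),\Omega(x'))\le L\|x-x'\|$ for all $x,x'\in X$.

Denote by $\mathcal E(n,L)$ the class of economies satisfying (H1)-(H4). A *plan* from $x$ is a sequence with $x(0)=x$ and $(c_t,x(t+1))\in\Omega(x(t))$ for all $t\ge0$. The value $V(x)$ is the supremum of $\sum_t\beta^t\ln c_t$ over plans from $x$. Following LMV, put $\widehat V=e^V$ and
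$$\widehat Tf(x)=\sup_{y\in\Gamma(x)}e^{F(x,y)}f(y)^\beta .$$
Then
$$\widehat T^mf(x)=\sup\ f(x(m))^{\beta^m}\prod_{t<m}c_t^{\beta^t},\tag{1}$$
where the supremum is over plans from $x$. Thus $\ln\widehat T^m1$ is the value with horizon $m$, which is the usual value iteration started at zero.

The operator $\widehat T$ is increasing and satisfies (Q.1), (Q.2) and $\widehat T1\le1$. Separating the first period of a plan shows that $\widehat T\widehat V=\widehat V$. By Berge's theorem, $\widehat T$ preserves continuity, so the supremum in (1) is attained for continuous $f$.

### 3.1 Upper bounds

Put
$$N=2^n,\qquad s=\tfrac12(1-\beta)^2\beta^N,\qquad B=\frac{2\ln(L+1)}{(1-\beta)^2}.$$
The first step is to turn a plan that consumes for $N$ periods into one that consumes forever.

**Lemma 3.1.** *Assume (H1)-(H4). Let $g=\widehat T^N1(x)>0$ and $\theta=g^{\beta^{-N}}(L+1)^{-N}$. There is a plan from $x$ with $c_t=\theta^{t+2}$ for all $t\ge0$.*

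*Proof.* See Appendix. ■

**Theorem 3.1.** *Assume (H1)-(H4). For every $m\ge0$,*
$$0\le\widehat T^m1-\widehat V\le2(1+B)(1-s)^{\lfloor m/N\rfloor}\quad\text{on }X.$$
*The function $\widehat V$ is continuous. It is the only fixed point of $\widehat T$ in the set $A(X)$ of Theorem 2.1, and $\widehat T^mf\to\widehat V$ uniformly for all $f\in A(X)$.*

*Proof.* Let $g=\widehat T^N1(x)>0$. Since $\sum_t(t+2)\beta^t\le2/(1-\beta)^2$, Lemma 3.1 gives
$$\widehat V(x)^s\ge\theta^{\beta^N}=e^{-b}g,\qquad\text{where }b=N\beta^N\ln(L+1).$$
Hence $\widehat T^N1\le e^b\widehat V^s$ on $X$. We have $N\beta^N\le1/(1-\beta)$ and $1-s-\beta^N\ge(1-\beta)/2$, so Theorem 2.1 applies with the stated $B$. Finally, $\widehat V$ is the uniform limit of the continuous functions $\widehat T^m1$. ■

**Remark 3.1.** (i) Proposition 3.1 of LMV asks for barriers $f_1\le\widehat Tf_1\le\widehat Tf_2\le f_2$ such that $f_2$ vanishes wherever $V=-\infty$, and $f_i(x(t))^{\beta^t}\to1$ along plans of finite utility. Under (H1)-(H4) these always exist. Take $f_1=\widehat V$ and $f_2=\widehat T^N1$, and note that $1\ge f_i(x(t))^{\beta^t}\ge\prod_{u\ge t}c_u^{\beta^u}$.

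(ii) None of (H2), (H3) and (H4) can be omitted from a uniform bound. Fix $m$, and start from the stock $(1,\dots,1)$ in the following economies.

- Without (H2): $\Gamma(x)=\{(x_1,(x_2-x_1/(2m))^+)\}$ and $e^F=\min\{x_1,2x_2\}$.
- Without (H3): $\Gamma(x)=[0,(x-1/(2m))^+]$ and $e^F=\min\{1,2x\}$.
- Without a bound on $L$: $\Gamma(x)=[0,\tau x]$ and $e^F=\min\{1,\tau^{-m}x\}$, with $\tau\in(0,1)$.

In each case the $m$-th iterate equals $1$. The value $\widehat V$ is $0$ in the first two cases, and it tends to $0$ with $\tau$ in the third.

When the technology is convex, plans can be mixed and convergence is much faster.

**Theorem 3.2.** *Assume (H1)-(H4), and let the graph of $\Omega$ be convex. For every $m\ge N$,*
$$0\le\widehat T^m1-\widehat V\le\frac{(2+B)(m+2)}{(1-\beta)^2}\,\beta^{m-N}.$$
*For fixed $\beta$ and $L$, the error is therefore at most $\varepsilon$ after $2^n+O(n+\log(1/\varepsilon))$ iterations.*

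*Proof.* See Appendix. ■

### 3.2 Lower bounds

We now show that the slow rate in Theorem 3.1 does occur. Let $n\ge3$ and put
$$M=2^{n-2},\qquad\gamma=\beta^{M-1}.$$

#### 3.2.1 The economy

Good $n$ is a natural resource. In each period one of $n-1$ techniques is used. Technique $i$ turns the stock $x$ into at most $P_ix$, where
$$(P_ix)_j=\begin{cases}x_i&\text{if }j<i,\\ x_n&\text{if }j=i\text{ or }j=n,\\ \min\{x_i,x_j\}&\text{if }i<j<n.\end{cases}$$
For $\alpha\in[\beta,1)$, define the economy $E_\alpha$ by
$$\Gamma_\alpha(x)=\big\{y\in X:\ y\le P_ix\text{ for some }i<n,\ \ y_n^\alpha\|y\|^{1-\alpha}\le x_n\big\},\qquad F(x,y)=\ln\|x\|.$$
The second constraint makes the resource deteriorate whenever the scale $\|y\|$ exceeds $x_n$. Returns to scale are constant.

**Lemma 3.2.** *(i) $E_\alpha\in\mathcal E(n,1/\beta)$, and $\Gamma_\alpha(x)$ is continuous in $(x,\alpha)$.*

*(ii) Every plan in $E_\alpha$ satisfies $\|x(t+2M)\|\le x_n(t)$ for all $t\ge0$.*

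*Proof.* See Appendix. ■

Consumption must therefore follow the resource downwards. The next lemma shows that it can do so with a lag of at least $M$ periods. Fix $r\in(0,1)$ and the initial stock
$$\bar x=(1,\dots,1,r).$$

**Lemma 3.3.** *In $E_\alpha$ there is a plan from $\bar x$ such that:*

*(a) $c_t=\|x(t)\|$, $x_n(t)>0$ and $x_n(t+1)^\alpha\|x(t+1)\|^{1-\alpha}=x_n(t)$ for all $t$;*

*(b) $c_t=1$ for $t<M$, and $c_t=x_n((j-1)M)$ for $jM\le t<(j+1)M$ and $j\ge1$.*

*Proof.* See Appendix. ■

We call it the *delaying plan*, and we call the dates $jM\le t<(j+1)M$ its $j$-th round. Another plan, available from any $x$, moves to $x_ne_n$ and stays there. Its exponentiated utility is
$$h(x)=\|x\|\,x_n^{\beta/(1-\beta)}.$$
We have $h\le\widehat Th$. Moreover $\widehat V(x)\le\|x\|$, and $\widehat V(x)\le x_n^{\beta^{2M}}$ by Lemma 3.2(ii). Hence $h\in A(X)$, and the iterates of $h$ increase to $\widehat V$.

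#### 3.2.2 Slow convergence

**Theorem 3.3.** *Let $n\ge3$ be large enough that $\gamma\le1/4$.*

*(i) In the economy $E_\beta$ we have $\widehat V=h$. For every $m\ge1$,*
$$\widehat T^m1(\bar x)\ge\widehat V(\bar x)^{\,1-q_m},\qquad\text{where }q_m=(1-2\gamma)^{m/M}.$$

*(ii) There is an $\alpha\in[\beta,1)$ such that, in $E_\alpha$, we have $\widehat V(\bar x)=h(\bar x)^{1/2}$ and*
$$\widehat T^mh(\bar x)\le\widehat V(\bar x)^{4/3},\qquad\widehat T^m1(\bar x)\ge\widehat V(\bar x)^{1/4}\qquad\text{for all }m\le\frac M{8\gamma}.$$

*Proof.* It is enough to consider plans with $c_t=\|x(t)\|$. Write $\ell_t=-\ln c_t$ and $\rho_t=-\ln x_n(t)$, and call $\sum_t\beta^t\ell_t$ the cost of the plan. The resource constraint reads $\rho_{t-1}\le(1-\alpha)\ell_t+\alpha\rho_t$. By iteration,
$$\rho_0\le(1-\alpha)\sum_{t=1}^m\alpha^{t-1}\ell_t+\alpha^m\rho_m.\tag{2}$$

(i) Let $\alpha=\beta$. For a plan of finite cost, Lemma 3.2(ii) gives $\beta^m\rho_m\le\beta^m\ell_{m+2M}\to0$. By (2), its cost is at least $\ell_0+\frac\beta{1-\beta}\rho_0=-\ln h(x)$. Therefore $\widehat V=h$.

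Now take the delaying plan and put $D_t=\beta^t\rho_t$. By Lemma 3.3(a),
$$D_{t-1}-D_t=(1-\beta)\beta^{t-1}\ell_t\ge0.$$
Since $\ell_0=0$, it follows that
$$\sum_{t<m}\beta^t\ell_t=\frac\beta{1-\beta}(D_0-D_{m-1}).\tag{3}$$
Put $d_0=D_0$, and $d_j=D_{jM-1}$ for $j\ge1$. By Lemma 3.3(b) we have $d_1=d_0$ and, for $j\ge1$,
$$d_j-d_{j+1}\le\beta^{jM-1}\rho_{(j-1)M}=\gamma D_{(j-1)M}\le\gamma d_{j-1}.$$
If $d_{j-1}\le2d_j$, this gives $d_{j+1}\ge(1-2\gamma)d_j\ge d_j/2$. By induction,
$$d_{j-1}\le2d_j\quad\text{and}\quad d_j\ge(1-2\gamma)^{j-1}D_0\qquad\text{for all }j\ge1.\tag{4}$$
Taking $j=\lceil m/M\rceil$, we get $D_{m-1}\ge d_j\ge q_mD_0$. By (3), the first $m$ periods cost at most $(1-q_m)\frac\beta{1-\beta}D_0=-(1-q_m)\ln\widehat V(\bar x)$. This proves (i).

(ii) Put $w=\frac\beta{1-\beta}\rho_0=-\ln h(\bar x)$. Define $\bar\alpha>\beta$ by $(\beta/\bar\alpha)^M=1-2\gamma$. Then $\bar\alpha^M\le2\beta^M<1$.

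Let $\alpha\in[\beta,\bar\alpha]$. The delaying plan in $E_\alpha$ has $\rho_t\le\alpha^{-t}\rho_0$. Its round $0$ costs nothing, and its round $j\ge1$ costs at most
$$\frac{\beta^{jM}}{1-\beta}\,\alpha^{-(j-1)M}\rho_0=\gamma\,(\beta/\alpha)^{(j-1)M}\,w.\tag{5}$$
For $\alpha=\bar\alpha$ these bounds add up to $w/2$, so that $\widehat V(\bar x)\ge e^{-w/2}$. For $\alpha=\beta$ we have $\widehat V(\bar x)=e^{-w}$.

By Lemma 3.2(i) and Berge's theorem, $\widehat T^m1(\bar x)$ is continuous in $\alpha$. The bound in Theorem 3.1 is uniform in $\alpha$, so $\widehat V(\bar x)$ is continuous in $\alpha$ too. Choose $\alpha\in[\beta,\bar\alpha]$ with $\widehat V(\bar x)=e^{-w/2}$, and let $m\le M/(8\gamma)$.

By (5), the first $m$ periods of the delaying plan cost at most $\gamma wm/M\le w/8$. Hence $\widehat T^m1(\bar x)\ge\widehat V(\bar x)^{1/4}$.

For any plan from $\bar x$, inequality (2) and $\alpha\ge\beta$ give
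$$\sum_{t<m}\beta^t\ell_t-\beta^m\ln h(x(m))=\sum_{t=1}^m\beta^t\ell_t+\frac{\beta^{m+1}}{1-\beta}\rho_m\ge(\beta/\alpha)^mw.$$
Since $2\gamma\le1/2$, we have $(\beta/\alpha)^m\ge(1-2\gamma)^{1/(8\gamma)}\ge4^{-1/4}>2/3$. By (1), $\widehat T^mh(\bar x)\le e^{-2w/3}=\widehat V(\bar x)^{4/3}$. ■

Let $m_n(\varepsilon)$ be the least $m$ such that $\sup_X|\widehat T^m1-\widehat V|\le\varepsilon$ for every economy in $\mathcal E(n,L)$.

**Corollary 3.1.** *Let $L\ge1/\beta$, $n\ge3$, $\gamma\le1/4$ and $0<\varepsilon<1/e$. Then*
$$\frac\beta4\,M\beta^{-M}\ln\frac1{e\varepsilon}\ \le\ m_n(\varepsilon)\ \le\ N\left\lceil\frac{2\beta^{-N}}{(1-\beta)^2}\ln\frac{2(1+B)}\varepsilon\right\rceil,$$
*where $M=2^{n-2}$ and $N=2^n$.*

*Proof.* The upper bound follows from Theorem 3.1 and $1-s\le e^{-s}$. For the lower bound, take $E_\beta$ and choose $r$ so that $\widehat V(\bar x)=1/e$. By Theorem 3.3(i), the error at $\bar x$ is at least $(e^{q_m}-1)/e\ge q_m/e$. Finally, $q_m\ge e^{-4\gamma m/M}$ because $\gamma\le1/4$. ■

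**Remark 3.2.** (i) For $\varepsilon\le e^{-2}$, the lower bound with $n+2$ goods and the upper bound with $n$ goods agree up to a factor depending only on $\beta$ and $L$. We have not closed this gap of two goods.

(ii) Take $\beta=1/2$, $n=10$ and $r=1/4$ in $E_\beta$. Then $\widehat V(\bar x)=1/4$, and $q_m\ge1/2$ for $m\le2^{261}$. This is the example of the Introduction. Since $V(\bar x)=-\ln4$, the usual additive iteration is just as slow.

(iii) The existence theorem of LMV (Theorem 2.2) iterates upwards from a lower barrier. In part (ii) of Theorem 3.3, the iterations from the lower barrier $h$ and from the upper bound $1$ are slow in the same economy.

(iv) Exponentially long sequences of supports are familiar for products of nonnegative matrices; see Cohen and Sellers (1982) and Wu and Zhu (2015). The counter formed by the maps $P_i$ is a device of that kind. Akian, Gaubert, Lemmens and Nussbaum (2006) find exponentially long periods for monotone subhomogeneous maps. The second exponential in Theorem 3.3 comes from coupling the counter with the resource constraint. By Theorem 3.2, no convex economy in $\mathcal E(n,L)$ can produce it.

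### 3.3 Dependence on the technology

One might hope to avoid the preceding bound by using another numerical method. We show that the value function is itself very sensitive to the data.

Define the distance between two economies as $\sup_xd_H(\Omega(x),\Omega'(x))$. Let $\omega_n(\delta)$ be the supremum of $\sup_X|\widehat V-\widehat V'|$ over pairs of economies in $\mathcal E(n,L)$ at distance at most $\delta$. Put
$$\vartheta_1=\frac{8\beta^{M-1}}{M\ln(1/\beta)},\qquad\vartheta_2=\frac{(1-\beta)^2\beta^N}{4N\ln(1/\beta)}.$$

**Theorem 3.4.** *Let $L\ge1/\beta$, $n\ge3$ and $\gamma\le1/4$. There is a constant $C$, depending only on $\beta$ and $L$, such that for all $\delta\in(0,1/e]$,*
$$\frac{(1-\beta)^2}{44}\Big(\ln\frac1\delta\Big)^{-\vartheta_1}\ \le\ \omega_n(\delta)\ \le\ C\Big(\ln\frac1\delta\Big)^{-\vartheta_2}.$$

*Proof.* Put $\Lambda=\ln(1/\delta)\ge1$.

*Upper bound.* Take two economies at distance at most $\delta$, and a plan in the first. By (H4), we can choose a plan from the same stock in the second with
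$$\|(c'_t,x'(t+1))-(c_t,x(t+1))\|\le L\|x'(t)-x(t)\|+\delta.$$
Then $|c_t-c'_t|\le(L+1)^m\delta$ for $t<m$. For these dates,
$$|c_t^{\beta^t}-(c'_t)^{\beta^t}|\le|c_t-c'_t|^{\beta^t}\le|c_t-c'_t|^{\beta^m}.$$
By (1), Theorem 3.1 and symmetry,
$$|\widehat V-\widehat V'|\le m(L+1)^{m\beta^m}e^{-\Lambda\beta^m}+2(1+B)e^{-s\lfloor m/N\rfloor}.$$
Take $m=\lfloor\ln\Lambda/(2\ln(1/\beta))\rfloor$. The second term is at most $2e(1+B)\Lambda^{-\vartheta_2}$. The first is at most $m(L+1)^{1/(1-\beta)}e^{-\sqrt\Lambda}$, which is bounded by a constant times $1/\Lambda$. Since $\vartheta_2\le1$, the upper bound follows.

*Lower bound.* Let $E^\delta$ be the economy $E_\beta$ with $\Gamma_\beta(x)$ enlarged to
$$\Gamma_\beta(x)\cup\{y\in X:\|y\|\le\delta\|x\|\}.$$
It belongs to $\mathcal E(n,L)$ and lies at distance at most $\delta$ from $E_\beta$. Write $V$ and $V^\delta$ for the two value functions. Choose $r$ so that $V(\bar x)=-1$, that is, $\frac\beta{1-\beta}D_0=1$.

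Let $m=JM$ with $J\ge1$. In $E^\delta$, follow the delaying plan up to date $m-1$, then move to $\delta\|x(m-1)\|e_n$ and stay there. By (3),
$$V^\delta(\bar x)-V(\bar x)\ge\frac\beta{1-\beta}\big(d_J-\beta^{m-1}\ell_{m-1}\big)-\frac{\beta^m\Lambda}{1-\beta}.$$
If $J=1$, then $\ell_{m-1}=0$. If $J\ge2$, then $\ell_{m-1}\le\rho_{(J-1)M-1}$, so (4) gives $\beta^{m-1}\ell_{m-1}\le\beta^Md_{J-1}\le d_J/2$. With $Z=2\Lambda/(1-\beta)$, we obtain in both cases
$$V^\delta(\bar x)-V(\bar x)\ge\tfrac12(1-2\gamma)^{J-1}-\tfrac12\beta^{JM}Z.$$

Take $J=\lceil2\ln Z/(M\ln(1/\beta))\rceil$. Then $\beta^{JM/2}\le1/Z$. Also $\beta^{JM/2}\le2^{-J}$, since $\beta^M\le1/4$. The subtracted term is therefore at most $2^{-J-1}\le\frac14(1-2\gamma)^{J-1}$. Since $\vartheta_1\le2$,
$$V^\delta(\bar x)-V(\bar x)\ge\tfrac14e^{-4\gamma(J-1)}\ge\tfrac14Z^{-\vartheta_1}\ge\tfrac1{16}(1-\beta)^2\Lambda^{-\vartheta_1}.$$
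The exponentiated values differ by at least $1/e$ times this amount, and $16e<44$. ■

**Remark 3.3.** (i) Consider any method that knows the technology only within an error $\delta$, and that must find $\widehat V$ within $\varepsilon$ throughout $\mathcal E(n,L)$. It needs $\omega_n(\delta)\le2\varepsilon$. For fixed $\varepsilon<(1-\beta)^2/88$, this forces $\ln\ln(1/\delta)$ to be at least a constant times $M\beta^{-M}$. The number of digits required is thus triply exponential in $n$, and by the upper bound a triply exponential number is enough. This says nothing about methods that receive an exact formula for the technology.

(ii) Theorem 3.4 of LMV assumes, among other things, that $\Gamma(0)=\{0\}$, that $F(0,0)=-\infty$, and that every nonzero stock admits a plan of finite utility. The economies $E^\delta$ have these three properties. Their iterates dominate those of $E_\beta$, and their exponentiated values converge to that of $E_\beta$ as $\delta\to0$. Moreover, $E^\delta$ and $E^{\delta'}$ are at distance at most $\delta$ when $\delta'<\delta$. The lower bounds in Corollary 3.1 and Theorem 3.4 therefore remain valid when these properties are added to (H1)-(H4).

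## 4 Appendix-Proofs

### 4.1 Lemma 3.1

*Proof.* Take a plan attaining $g=\widehat T^N1(x)$, and put $\theta_t=(L+1)^t\theta$. Every factor in (1) is at most one, so $c_t\ge g^{\beta^{-N}}=\theta_N$ for $t<N$. Define
$$S_t=\{i:x_i(t)\ge\theta_t\},\qquad0\le t\le N.$$

Fix $t<N$. Setting to zero the coordinates of $x(t)$ outside $S_t$ moves it by at most $\theta_t$, and gives a stock below $1_{S_t}$. By (H4) and (H2), there is a point $(c',y')\in\Omega(1_{S_t})$ within $L\theta_t$ of $(c_t,x(t+1))$. The number $c'$ and the coordinates $y'_i$ with $i\in S_{t+1}$ are all at least $\theta_{t+1}-L\theta_t\ge\theta$. By (H2),
$$(\theta,\theta1_{S_{t+1}})\in\Omega(1_{S_t}).$$

Two of the $2^n+1$ sets $S_0,\dots,S_N$ coincide. Repeating the cycle between them gives an infinite sequence $R_0=S_0,R_1,R_2,\dots$ with $(\theta,\theta1_{R_{t+1}})\in\Omega(1_{R_t})$ for all $t$. By (H3),
$$(\theta^{t+2},\theta^{t+2}1_{R_{t+1}})\in\Omega(\theta^{t+1}1_{R_t}).$$
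Since $x\ge\theta1_{R_0}$, this defines a plan from $x$. ■

### 4.2 Theorem 3.2

*Proof.* Fix $x$, and put $u=\widehat T^m1(x)$ and $g=\widehat T^N1(x)$. Then $u\le g$, and we may assume $u>0$. Let $\lambda=\beta^m/2$.

Mix a plan attaining $u$, with weight $1-\lambda$, and the plan of Lemma 3.1, with weight $\lambda$. Before date $m$, the mixture consumes at least $1-\lambda$ times as much as the first plan. At each date $t\ge m$ it consumes at least $\lambda\theta^{t+2}$. Since $-\ln(1-\lambda)\le\beta^m$,
$$\ln\frac u{\widehat V(x)}\le\frac{\beta^m(1+\ln(1/\lambda))}{1-\beta}+\frac{(m+2)\beta^m}{(1-\beta)^2}\ln\frac1\theta .$$
We have $1+\ln(1/\lambda)\le(m+2)\beta^{-N}$ and $\ln(1/\theta)\le\beta^{-N}(\ln(1/g)+B)$. Hence
$$u-\widehat V(x)\le g\ln\frac u{\widehat V(x)}\le\frac{(m+2)\beta^{m-N}}{(1-\beta)^2}\,g\,\big(1+B+\ln(1/g)\big).$$
The result follows from $g\le1$ and $g\ln(1/g)\le1$. ■

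### 4.3 Lemma 3.2

*Proof.* (i) The set of triples $(x,\alpha,y)$ with $y\in\Gamma_\alpha(x)$ is closed in $X\times[\beta,1)\times X$, and $0\in\Gamma_\alpha(x)$. Each $P_i$ is increasing, homogeneous of degree one and $1$-Lipschitz. The function $y_n^\alpha\|y\|^{1-\alpha}$ is also increasing and homogeneous of degree one. This gives (H2) and (H3).

Let $(c,y)\in\Omega(x)$ with $y\le P_ix$, and let $\|x'-x\|=\sigma$. Put $c'=(c-\sigma/\beta)^+$ and $y'_j=(y_j-\sigma/\beta)^+$ for all $j$. Then $c'\le\|x'\|$ and $y'\le P_ix'$. If $y'_n=0$, the resource constraint holds at $x'$. Otherwise $\sigma/\beta<y_n\le x_n$, and
$$(y'_n)^\alpha\|y'\|^{1-\alpha}\le x_n\Big(1-\frac\sigma{\beta y_n}\Big)^\alpha\le x_n\Big(1-\frac\sigma{y_n}\Big)\le x_n-\sigma\le x'_n.$$
Thus $(c',y')\in\Omega(x')$, which proves (H4) with $L=1/\beta$.

It remains to check lower hemicontinuity in $(x,\alpha)$. Let $y\in\Gamma_\alpha(x)$ and $\tau>0$. The vector with coordinates $(y_j-\tau)^+$ either has last coordinate zero or satisfies the resource constraint strictly. It therefore belongs to $\Gamma_{\alpha'}(x')$ for all $(x',\alpha')$ near $(x,\alpha)$. Hence $\Gamma_\alpha(x)$ is continuous in $(x,\alpha)$, and (H1) holds.

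(ii) The resource never increases. For $u\ge t$, the set
$$S_u=\{j:x_j(u)>x_n(t)\}$$
is therefore contained in $\{1,\dots,n-1\}$. Put $\nu_u=\sum_{j\in S_u}2^{j-1}$, so that $\nu_t<2M$.

Suppose that technique $i$ is used at date $u$. If $i\notin S_u$, every coordinate of $P_ix(u)$ is at most $x_n(t)$, and $\nu_{u+1}=0$. If $i\in S_u$, then
$$S_{u+1}\subseteq\{1,\dots,i-1\}\cup\{j\in S_u:j>i\},$$
and $\nu_{u+1}<\nu_u$. It follows that $\nu_{t+2M}=0$. ■

### 4.4 Lemma 3.3

*Proof.* Define positive numbers recursively by $r_0=r$, $b_0=1$ and
$$b_{j+1}=r_{jM},\qquad c_t=b_{\lfloor t/M\rfloor},\qquad r_{t+1}^\alpha c_{t+1}^{1-\alpha}=r_t.$$
The number $c_{t+1}$ is either $1$ or $r_u$ for some $u\le t$. By induction, $c_{t+1}\ge r_t$ and $r_{t+1}\le r_t$. In particular, $(b_j)$ is nonincreasing.

For $0\le v<M$, let $I(v)\subseteq\{1,\dots,n-2\}$ be the set with $\sum_{i\in I(v)}2^{i-1}=v$. Put $x(0)=\bar x$ and, for $j\ge0$ and $1\le u\le M$,
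$$x(jM+u)=b_j1_{I(M-u)}+b_{j+1}e_{n-1}+r_{jM+u}e_n.$$
Since $b_j\ge b_{j+1}\ge r_{jM+u}$, the norm of this vector is $b_j$ if $u<M$ and $b_{j+1}$ if $u=M$. Thus $\|x(t)\|=c_t$ for all $t$, and properties (a) and (b) hold. It remains to name a technique at each date.

At date $jM$, the last two coordinates of the stock are $b_j$ and $r_{jM}=b_{j+1}$. Hence
$$P_{n-1}x(jM)=(b_j,\dots,b_j,b_{j+1},r_{jM})\ge x(jM+1).$$

At date $t=jM+u$ with $1\le u<M$, let $i$ be the least element of $I(M-u)$. Then $x_i(t)=b_j=\|x(t)\|$. So $P_i$ sets the coordinates below $i$ to $b_j$ and leaves those above $i$ unchanged. Since
$$I(M-u-1)=\{1,\dots,i-1\}\cup\big(I(M-u)\setminus\{i\}\big),$$
we obtain $x(t+1)\le P_ix(t)$. ■
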